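# Limits of Incorrect Beliefs in Star Networks with More Than Two Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a star network, $N$ selfish agents each report the most probable of $M$ hypotheses under a private belief about the prior. A fusion agent reads the reports as if everyone shared its own belief. For $M=2$, Seo, Raman, and Varshney showed that a suitable common belief attains the risk exponent $\beta^*$ of a cooperative network. We determine how much of this guarantee survives for larger $M$. Beliefs may differ across agents and depend on $N$, provided that the fusion agent never receives a report it considers impossible. Likelihood ratios are assumed atomless with finite moments.

For $M=3$ and small $\beta^*$, the best exponent is of order $(\beta^*)^{3/2}$ in the worst case, and of order $(\beta^*)^2$ if all beliefs are identical. For every $M\ge4$, it can be arbitrarily close to zero while $\beta^*$ stays bounded away from zero. The pairwise Chernoff information of a private signal that is needed to exclude an arbitrarily small exponent is $\frac12\log M$, up to an additive constant.

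## I. Introduction

Suppose that a hospital asks many physicians to examine a patient independently and to name the most likely disease. Each physician tries to be right, and each has a personal impression of how common the diseases are. A senior physician reads their answers, assumes that they share her impression, and makes the final diagnosis. A labeling platform with several classes works in much the same way. In both cases an organizer can influence what the participants believe, for instance through training examples, but cannot dictate how they turn evidence into answers.

Seo, Raman, and Varshney [1] introduced this model for two hypotheses and found that influence over beliefs is asymptotically all the organizer needs. For sub-Gaussian observations, one common belief attains the optimal risk exponent $\beta^*$ of cooperative distributed detection [1, Thm. 2]. They left the case of $M\ge3$ hypotheses open, and pointed to Tsitsiklis's theorem [2] that a cooperative network needs at most $M(M-1)/2$ groups of identical agents.

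We show that in general no number of groups recovers $\beta^*$, and we find the size of the worst-case loss. Throughout, likelihood ratios are atomless with finite moments. We optimize over all belief tuples for which the fusion agent's Bayesian update is defined, including tuples that depend on $N$. There are three main results.

First, for $M=3$ and small $b$, the exponent guaranteed by $\beta^*\ge b$ is of order exactly $b^{3/2}$. With identical beliefs it is of order exactly $b^2$ (Thms. 1 and 2). Diverse beliefs can therefore gain an unbounded factor over identical ones, and cooperation can gain an unbounded factor over diverse beliefs.

Second, for every $M\ge4$ there are models in which $\beta^*$ is bounded away from zero and the best exponent over all beliefs is arbitrarily small (Thm. 3).

Third, strong signals prevent this. For $M\ge4$, pairwise Chernoff information of $\frac12\log M+1$ in one private signal guarantees an exponent of $1/(25\sqrt M)$, whereas $\frac12\log M-3$ guarantees no positive lower bound (Thm. 4).

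The benefit of incorrect beliefs was studied earlier for binary sequential decisions [3], [4]. The closest quantitative results that we know also concern two hypotheses. Bhatt, Nazer, Ordentlich, and Polyanskiy [5] showed that the maximum a posteriori quantizer can reduce mutual information from $b$ to order $b^2$. Pensia, Jog, and Loh [6] record a similar quadratic loss for Scheffé's test, and prove that a better threshold loses only a logarithmic factor. Our three-hypothesis examples borrow their use of rare informative signals, and we remove ties by a small perturbation as in [5]. Their quadratic losses are repaired by moving a threshold, that is, by changing a belief. Ours remain after all beliefs have been optimized.

In economics, misperception of other agents is known to obstruct social learning [7], [8], and learning with many states is known to differ from learning with two [9]. Those works study long-run outcomes for given perceptions and preferences. Here the perceptions are chosen as favorably as possible, and the question is the rate of learning.

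Sec. II gives the model. Sec. III treats three hypotheses, Sec. IV treats four or more, and Sec. V concludes. Longer proofs are in the appendices.

## II. Problem Description and Preliminary

### A. Model

The hypothesis $H\in[M]=\{1,\dots,M\}$ has a prior of full support. Given $H=h$, the private signals $Y_0,\dots,Y_N$ are i.i.d. with law $F_h$ and density $f_h>0$ with respect to a common measure. A *model* is such a family that satisfies the following for all $i\ne j$.

- **(A1)** The likelihood ratio $f_i(Y)/f_j(Y)$ has no atoms.
- **(A2)** This ratio has finite moments of all orders under $F_j$.

By (A1), ties have probability zero, as in [1]. Assumption (A2) takes the place of sub-Gaussianity in [1], and is used only at the end of App. B. All our examples have bounded signals and bounded likelihood ratios.

Agent $n$ holds a belief $q_n$, which is a probability vector on $[M]$. Zero entries are allowed, and we often write beliefs up to scale. Errors have unit cost; positive costs that depend on the true hypothesis can be absorbed into the beliefs. Local agent $n\ge1$ decides
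$$\widehat H_n=\arg\max_h\; q_n(h)f_h(Y_n).$$
Let $W_q(u|h)$ be the probability that an agent with belief $q$ decides $u$ when $H=h$. By (A1) and dominated convergence, $W_q$ is continuous in $q$. We call $u$ *possible under $q$* if $W_q(u|h)>0$, a property that does not depend on $h$.

The fusion agent attributes its belief $q_0$ to everyone, and so decides
$$\widehat H_0=\arg\max_h\; q_0(h)f_h(Y_0)\prod_{n=1}^N W_{q_0}(\widehat H_n|h). \tag{1}$$
Its posterior is defined almost surely exactly when every decision possible under some $q_n$ is also possible under $q_0$. We call such tuples *admissible*. The risk is $R_0^{(N)}=\mathbb P[\widehat H_0\ne H]$.

### B. Risk Exponents

We compare three versions of
$$\limsup_{N\to\infty}-\frac1N\log\inf R_0^{(N)} .$$

- For $\beta_{\rm id}$, the infimum is over tuples with $q_0=q_1=\dots=q_N$.
- For $\beta$, it is over all admissible tuples.
- For $\beta^*$, it is over all local maps from signals to $[M]$ and all fusion rules.

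Thus $\beta_{\rm id}\le\beta\le\beta^*$. The cooperative network has the same number of messages as the selfish one.

### C. Notation and Basic Bounds

Logarithms are natural. We write $\mathrm{KL}$ for relative entropy, $\mathrm{TV}$ for total variation distance, and $C(F_i,F_j)=-\log\min_{s\in[0,1]}\int f_i^sf_j^{1-s}$ for Chernoff information. The squared Hellinger distance is $d(P,Q)=\sum_u(\sqrt{P(u)}-\sqrt{Q(u)})^2$. Its square root is a metric, and $d\ge\mathrm{TV}^2$. For $x>0$ and $0\le y\le x$,
$$\frac{(x-y)^2}{4x}\le(\sqrt x-\sqrt y)^2\le\frac{(x-y)^2}{x}. \tag{2}$$
Put
$$d_{ij}(q)=d\big(W_q(\cdot|i),W_q(\cdot|j)\big),\qquad D=\max_q\min_{i\ne j}d_{ij}(q).$$

**Lemma 1.** *Every model has the following properties.*

*(a) $D/2\le\beta_{\rm id}\le-2\log(1-D/2)$.*

*(b) Suppose $\beta^*\ge b$ with $0<b\le1$, and let $a=b/(2M)$. Each pair of hypotheses can be ordered as $(i,j)$ so that, for some $\eta\in[\sqrt a,1]$,*
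$$\int\big((1-\eta/2)f_i-f_j\big)_+\ge\frac a{2\eta}. \tag{3}$$

*(c) If $0<\sigma\le1$, $q(h)>0$, and $q(u)\le(1-\sigma/2)q(h)$, then*
$$d_{uh}(q)\ge\frac\sigma8\big(W_q(u|u)-W_q(u|h)\big).$$

*Proof:* See App. A. ∎

## III. Optimal Beliefs for Three Hypotheses

### A. Achievable Exponents

Different beliefs separate different pairs of hypotheses. With three hypotheses, connectedness produces one belief that separates all pairs.

**Lemma 2.** *Let $M=3$, let $\tau>0$, and let $\Gamma$ be a connected set of beliefs. Suppose that every $q\in\Gamma$ has $d_{ij}(q)\ge\tau$ for some pair, and that every pair has $d_{ij}(q)\ge\tau$ for some $q\in\Gamma$. Then $D\ge\tau/9$.*

*Proof:* Otherwise the three relatively closed sets $\{q\in\Gamma:d_{ij}(q)\le\tau/9\}$ cover $\Gamma$. They are disjoint, because at a point of two of them the triangle inequality makes every $d_{ij}$ at most $4\tau/9$. By connectedness one of them equals $\Gamma$, contradicting the second assumption. ∎

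**Theorem 1.** *There is an absolute constant $c>0$ such that every model with $M=3$ and $\beta^*\ge b$, where $0<b\le1$, satisfies*
$$\beta_{\rm id}\ge cb^2\qquad\text{and}\qquad\beta\ge cb^{3/2}.$$

*Proof:* The first bound follows from Lem. 2. For the second, either identical beliefs already suffice, or two hypotheses each have a set of signals that counts against that hypothesis alone. In the latter case, two groups of agents watch for these signals. The other agents give constant answers, which position the vote count without adding variance. The fusion agent gives the third hypothesis an exponentially small belief, which narrows its acceptance interval to the right width. See App. B. ∎

### B. Limits over All Beliefs

All our examples have the following form. Take positive probability vectors $P_1,\dots,P_M$ on a finite set $\mathcal X$, and $0<\delta\le1/10$. The signal is $Y=(X,U)$, where $U\in[-1,1]^M$. Its density under $h$, with respect to counting measure times the uniform law, is
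$$P_h(X)(1+\delta U_h).$$
We call this a *smoothed model*. It satisfies (A1) and (A2).

For almost every $U$, a belief $q$ determines the *decision map*
$$\psi(x)=\arg\max_h\;q(h)(1+\delta U_h)P_h(x).$$
Taking $U$ uniform makes $\psi$ a random map from $\mathcal X$ to $[M]$. We write $\psi P$ for the image of a law $P$ under $\psi$.

Given an admissible tuple, let $\mu$ be the average of the laws of the $N$ local maps. Let $\psi_0$ be the random map for $q_0$, and put $w(\cdot|h)=\mathbb E[\psi_0P_h]$. For a law $t$ on the decisions possible under $q_0$, define the *score*
$$S_h(t)=\frac1N\log q_0(h)+\sum_ut(u)\log w(u|h).$$
A *tilt* is a family $G=(G_\psi)$ of laws on $\mathcal X$. Its decision law and its cost under $h$ are
$$t_G=\sum_\psi\mu(\psi)\,\psi G_\psi,\qquad \mathrm{cost}_h(G)=\sum_\psi\mu(\psi)\,\mathrm{KL}(G_\psi\|P_h).$$
We write $t_h$ for $t_G$ when every $G_\psi$ equals $P_h$.

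**Lemma 3.** *Suppose that a smoothed model has $\beta>\gamma\ge8\delta$. Then there are $N$ and an admissible tuple, with $q_0$ positive, such that:*

*(a) If $\mathrm{cost}_h(G)\le\gamma/4$, then $S_h(t_G)\ge S_j(t_G)-4\delta$ for all $j$.*

*(b) $\sum_\psi\mu(\psi)\,\mathrm{KL}(\psi P_j\|\psi P_i)>\gamma/4$ for all $i\ne j$.*

*(c) If $h$ is possible under $q_0$, then $\frac1N\log q_0(h)\ge\frac1N\log q_0(j)-\delta$ for all $j$.*

*Proof:* This is a standard change of measure, carried out in App. C. ∎

Both powers in Thm. 1 are optimal.

**Theorem 2.** *There is an absolute constant $K$ such that, for $M=3$ and every sufficiently small $b>0$:*

*(i) Some smoothed model has $\beta^*\ge b$ and $\beta\le Kb^{3/2}$.*

*(ii) Some smoothed model has $\beta^*\ge b$ and $\beta_{\rm id}\le Kb^2$.*

*Proof:* In the first model, a rare signal separates hypotheses 1 and 2, and a weak common signal separates 2 and 3. The fusion agent must read both from the number of votes for 3, so reports of the weak signal obscure reports of the rare one. The second model has two rare signals that no single belief reports efficiently together. See App. D. ∎

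By Thm. 1, the model in (ii) also has $\beta/\beta_{\rm id}\ge(c/K)b^{-1/2}$.

## IV. Four or More Hypotheses

### A. Arbitrarily Small Exponents

With four hypotheses, two disjoint pairs can be confused while the pairs remain far from each other, so the argument of Lem. 2 fails. We use this to build models in which every belief nearly confuses some pair.

Diverse local agents may still convey the missing information. The fusion agent, however, weighs their reports according to one belief. The next lemma describes a configuration of weights that no local beliefs can compensate for.

**Lemma 4.** *Fix $M$, $\mathcal X$, and constants $c,K>0$, and let $\varepsilon>0$ be sufficiently small. Consider a smoothed model with $\delta=\varepsilon^2$ and all $P_h(x)\ge c$, and a tuple satisfying Lem. 3(a)–(c) with $\gamma=\sqrt\varepsilon$. There are no hypotheses $m,j,k$ with all of the following properties.*

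*(i) There are laws $A,B$ with $B(j)=0$ and*
$$w(\cdot|h)=\theta_hA+(1-\theta_h)B,\qquad h\in\{m,j,k\},$$
*where $\theta_h\in[c,1-c]$, $\theta_j-\theta_m\ge c$, and $c\varepsilon\le\theta_k-\theta_j\le K\varepsilon$.*

*(ii) $\mu\{\psi:j\in\psi(\mathcal X)\}\ge c\gamma$.*

*(iii) $S_k(t_j)-S_j(t_j)\ge-K\varepsilon^2$.*

*Proof:* See App. E. ∎

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every $M\ge4$ and every $\xi>0$, some smoothed model has*
$$\beta^*\ge c/M^2\qquad\text{and}\qquad\beta\le\xi .$$

*Proof:* Let $X=(J,Z)\in\{0,1\}^2$ and $\delta=\varepsilon^2$, with $\varepsilon$ small. Set $P_h(J=0)=\theta_h$, where
$$\theta_1=\tfrac45-\varepsilon,\quad\theta_2=\tfrac45,\quad\theta_3=\tfrac15+\varepsilon,\quad\theta_4=\tfrac15,$$
and $\theta_h=0.3+0.4h/M$ for $h\ge5$. Given $J$, the bit $Z$ is uniform, with two exceptions:
$$P_1(Z=1\mid J=1)=P_3(Z=1\mid J=0)=\tfrac34 .$$
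All total variation distances between the $P_h$ are at least a constant times $1/M$. Cooperative agents can send $X$, so (5) in App. A gives $\beta^*\ge c/M^2$.

Suppose that $\beta>\gamma=\sqrt\varepsilon$, and take a tuple from Lem. 3. We may assume $q_0(1)\le q_0(3)$. Otherwise exchange $1\leftrightarrow3$, $2\leftrightarrow4$, and $J\leftrightarrow1-J$; the values $\theta_h$ for $h\ge5$ play no further role. We verify the conditions of Lem. 4 with $(m,j,k)=(4,1,2)$.

Only $P_1$ differs between the points $(1,0)$ and $(1,1)$, and it is larger at the second. Hence every decision map satisfies
$$\psi(1,0)\ne\psi(1,1)\ \Longrightarrow\ \psi(1,1)=1. \tag{4}$$

*Condition (i).* Since $P_3(1,z)>2P_1(1,z)$ for both $z$, the map $\psi_0$ never takes the value 1 when $J=1$. By (4), $\psi_0(1,0)=\psi_0(1,1)$. Take $B$ to be the law of this decision, and $A$ the law of $\psi_0(0,Z)$ with $Z$ uniform.

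*Condition (ii).* If $\psi(1,0)=\psi(1,1)$, data processing bounds $\mathrm{KL}(\psi P_1\|\psi P_2)$ by the divergence between the two laws of $J$, which is $O(\varepsilon^2)$. For other maps it is $O(1)$. Lem. 3(b) and (4) give (ii).

*Condition (iii).* On possible decisions, the function $\ell(u)=\log[w(u|2)/w(u|1)]$ is $O(\varepsilon)$ in absolute value. It is largest at $u=1$, because $B(1)=0$ and $\theta_2>\theta_1$. Up to $O(\varepsilon)$ in total variation, $P_1$ is obtained from $P_2$ by moving mass $1/20$ from $(1,0)$ to $(1,1)$. By (4), this move can change a decision only into 1, so it cannot decrease the mean of $\ell$. Therefore, by Lem. 3(a),
$$S_2(t_1)-S_1(t_1)\ge S_2(t_2)-S_1(t_2)-O(\varepsilon^2)\ge-O(\varepsilon^2).$$

This contradicts Lem. 4. Thus $\beta\le\sqrt\varepsilon$ for all small $\varepsilon$. ∎

### B. Strong Signals

Let $C_{\min}=\min_{i\ne j}C(F_i,F_j)$, which is computed from the unquantized signals. A union bound shows that the uniform belief separates all pairs once $C_{\min}>\log M$. Half of this amount is the true threshold.

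**Theorem 4.** *Let $M\ge4$.*

*(i) Every model with $C_{\min}\ge\frac12\log M+1$ has $\beta_{\rm id}\ge1/(25\sqrt M)$.*

*(ii) For every $\xi>0$, some smoothed model has $C_{\min}\ge\frac12\log M-3$ and $\beta\le\xi$.*

*Proof:* For (i), the common belief is a least favorable prior in Wald's sense [10] for a single observation. For (ii), the hypotheses are divided into groups so that every belief nearly confuses all members of some group. See App. F. ∎

### C. An Informed Fusion Agent

For fixed $M$, selfishness alone cannot cause the losses in Thms. 2(i) and 3.

**Proposition 1.** *Suppose $\beta^*\ge b$ with $0<b\le1$. If the fusion agent replaces $W_{q_0}$ in the $n$-th factor of (1) by the true $W_{q_n}$, then suitable beliefs attain an exponent of at least $b/(32M^3)$.*

*Proof:* Divide the agents equally among the pairs of hypotheses. For a pair with $(i,j,\eta)$ as in Lem. 1(b), use the belief with $q(i)=1-\eta/2$, $q(j)=1$, and all other entries zero. By (3) and Lem. 1(c), $d_{ij}(q)\ge a/16$. Take $q_0$ uniform. By (5) and a union bound, the exponent is at least $(a/32)/\binom M2\ge b/(32M^3)$. ∎

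## V. Conclusion and Discussion

Control over beliefs is an asymptotically perfect substitute for cooperation with two hypotheses [1]. With three, its worst-case exponent is the $3/2$ power of a small cooperative exponent. With four or more, a small positive cooperative exponent gives no positive lower bound at all. Prop. 1 traces these unbounded losses to the fusion agent's assumption that others share its belief.

Several questions remain. Our $b^{3/2}$ scheme uses a fusion belief that depends on $N$, and we have not determined the worst case for diverse beliefs that are fixed as $N$ grows. Thm. 4 locates the threshold in terms of $C_{\min}$, and we have not located it in terms of $\beta^*$. Finally, our bounds on $\beta$ use examples with bounded likelihood ratios, where admissibility is a real restriction. They do not cover a fusion agent with an additional rule for reports it considers impossible, or the subclass of models in which every positive belief makes every decision possible.

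## Appendix A: Proof of Lem. 1

We use the Bhattacharyya bounds [11]. For product laws $P=\prod_nP_n$ and $Q=\prod_nQ_n$, put $\mathcal B=\prod_n(1-d(P_n,Q_n)/2)$. Then
$$\tfrac12\mathcal B^2\le1-\mathrm{TV}(P,Q),\qquad P\Big[\frac{dQ}{dP}\ge z\Big]\le\frac{\mathcal B}{\sqrt z}\quad(z>0). \tag{5}$$

(a) With a positive common belief, (1) is a correctly specified likelihood test. By (5) and a union bound, its exponent is at least $\min_{i\ne j}d_{ij}(q)/2$. Continuity in $q$ gives the lower bound. For every $q$ some pair has $d_{ij}(q)\le D$, so the first inequality in (5) gives the upper bound. The signal $Y_0$ contributes only a constant factor.

(b) If every $M$-ary quantizer gave the pair a squared Hellinger distance below $b/2$, then (5) would give $\beta^*\le-2\log(1-b/4)<b$. So some cell $E$ of some quantizer contributes at least $a$ to this distance. Order the pair so that $F_i(E)>F_j(E)$, and let $\eta=1-F_j(E)/F_i(E)$. By (2), $\eta^2F_i(E)\ge a$. Hence $\eta\ge\sqrt a$, and the integral in (3) is at least $\eta F_i(E)/2\ge a/(2\eta)$.

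(c) Wherever $u$ is decided, $f_h\le(1-\sigma/2)f_u$. Thus $W_q(u|u)-W_q(u|h)\ge(\sigma/2)W_q(u|u)$. Now apply (2). ∎

## Appendix B: Proof of Thm. 1

Let $a=b/6$. We write $\gtrsim$ for an inequality up to a positive absolute constant.

### A. Identical Beliefs

By (3), all pairs have $\mathrm{TV}(F_i,F_j)\ge a/2$. Let $\Gamma$ consist of the beliefs $(1,1,z)$ with $0\le z\le1$ and their permutations. This set is connected. For $q\in\Gamma$,
$$\sum_u\max_hW_q(u|h)\ge\int\max_hq(h)f_h\ge1+a/2 .$$
The left side is at most $1+\sum_{h=2,3}\mathrm{TV}(W_q(\cdot|1),W_q(\cdot|h))$. Hence some pair has $d_{ij}(q)\ge a^2/16$.

The belief $(1,1,0)$ preserves $\mathrm{TV}(F_1,F_2)$, so it has $d_{12}\ge a^2/4$. The other pairs are symmetric. Lems. 2 and 1(a) give $\beta_{\rm id}\gtrsim a^2$.

### B. Arbitrary Beliefs: First Case

Put $c_0=1/160$ and $\sigma=c_0\sqrt a$, and define
$$r_h=\Big((1-\sigma)f_h-\max_{j\ne h}f_j\Big)_+,\qquad r=r_1+r_2+r_3 .$$
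Suppose first that $\int r\ge c_0a$. Relabel so that $\int r_3\ge c_0a/3$ and (3) holds with $(i,j)=(2,1)$. Let
$$\Gamma=\{(1,\,1-\sigma/2,\,z):0\le z\le1-\sigma\}.$$
For $q\in\Gamma$, since $\sigma\le\eta\le1$,
$$\sum_{u=2,3}\big(W_q(u|u)-W_q(u|1)\big)\ge\int\big(\max_hq(h)f_h-f_1\big)\ge\frac a2 .$$
By Lem. 1(c), $\max(d_{12},d_{13})\ge\sigma a/32$ throughout $\Gamma$, and $d_{12}\ge\sigma a/16$ at $z=0$.

At $z=1-\sigma$, the region where 3 is decided contains $\{r_3>0\}$. On that region $f_3-f_h\ge r_3$ for $h=1,2$. Also $q(3)\le(1-\sigma/2)q(h)$ for both $h$. Thus $d_{13}$ and $d_{23}$ are at least $\sigma c_0a/24$. Lems. 2 and 1(a) give $\beta\ge\beta_{\rm id}\gtrsim a^{3/2}$.

### C. Arbitrary Beliefs: Second Case

Now suppose that $\int r<c_0a$.

*Step 1: Two informative events.* Take $(i,j,\eta)$ from Lem. 1(b), and let $k$ be the third hypothesis. Pointwise,
$$\big((1-\eta/2)f_i-f_j\big)_+\le\big((1-\eta/4)f_k-f_j\big)_++r .$$
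Indeed, if $f_k\le f_j$, then $r_i$ bounds the left side. If $f_k>f_j$, use $f_k\ge(1-\sigma)f_i-r$ and $\sigma\le\eta/4$. Consequently, for both $h\ne j$,
$$\int\big((1-\eta/4)f_h-f_j\big)_+\ge\frac a{4\eta}.$$
Every pair contains a hypothesis $j$ with this property, so at least two hypotheses have it. Label them 1 and 3, with parameters $\eta_1,\eta_3\in[\sqrt a,1]$. Define
$$E_1=\{(1-\eta_1/4)f_3>f_1\},\qquad g_1=F_3(E_1)-F_1(E_1),$$
$$E_3=\{(1-\eta_3/4)f_1>f_3\},\qquad g_3=F_1(E_3)-F_3(E_3).$$
Then $g_j\ge a/(4\eta_j)$ for $j=1,3$, and $F_3(E_1)\le4g_1/\eta_1$.

On $E_1$ we have $|f_2-f_3|\le2\sigma f_3+8r/\eta_1$. If $f_2\ge f_1$, this follows from $r\ge(1-\sigma)\max(f_2,f_3)-\min(f_2,f_3)$. If $f_2<f_1$, it follows from $r\ge(1-\sigma)f_3-f_1\ge\eta_1f_3/8$. The integral of this bound over $E_1$ is at most $8c_0g_1+32c_0g_1=g_1/4$. With the symmetric argument for $E_3$, we obtain
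$$|F_2(E_1)-F_3(E_1)|\le\frac{g_1}4,\qquad|F_2(E_3)-F_1(E_3)|\le\frac{g_3}4,\qquad\max_hF_h(E_j)\le\frac{5g_j}{\eta_j}. \tag{6}$$

*Step 2: A belief that places hypothesis 2 in the middle.* Let $p_h=F_h(zf_3>f_1)$, and increase $z$ from $1-\eta_1/4$ to $(1-\eta_3/4)^{-1}$. The event grows from $E_1$ to $E_3^c$, up to a null set. By (6), $p_2-(p_1+p_3)/2$ changes sign. Fix a $z$ at which it vanishes, and put $\rho=p_2$ and $g=p_3-p_1$. Exchanging 1 and 3 if necessary, assume $\rho\le1/2$.

The conditional $F_1$-mean of $f_3/f_1$ on $\{zf_3\le f_1\}$ is at most its conditional mean on the larger sublevel set $E_1^c$. This gives $g/(1-p_1)\ge g_1/F_1(E_1^c)\ge g_1$. Hence $p_1<\rho$ and
$$g\ge g_1/2\ge a/(8\eta_1).$$
By (2), the belief $(1,0,z)$ shows that $D\ge g^2/(32\rho)$. If $g>\rho/2$ or $\rho\le\sqrt a/\eta_1^2$, this is $\gtrsim a^{3/2}$ and we are done. So assume
$$g\le\rho/2,\qquad\rho>\sqrt a/\eta_1^2 .$$
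Set $\eta=\min(\eta_1,\eta_3)$, $\Delta=c_0a^{3/2}/\eta$, and $x_j=\Delta/g_j$. From $x_j\le4c_0\sqrt a\,\eta_j/\eta$ and (6),
$$x_1,x_3\le4c_0,\qquad x_3\le\frac{4c_0\sqrt a}{\eta_1}\le4c_0\rho,\qquad x_1F_2(E_1)\le\frac{5\Delta}{\eta_1}\le5c_0\rho. \tag{7}$$
In particular, $\Delta=x_1g_1\le g/20$.

*Step 3: The fusion belief.* The lines $\ell_h(t)=t\log p_h+(1-t)\log(1-p_h)$ have slopes that increase strictly with $h$. The interval on which $\ell_2$ is largest lies in $[p_1,p_3]\subseteq[3\rho/4,5\rho/4]$ and contains $\rho$.

It also contains $t=\rho+g/8$. By Taylor's theorem, the Bernoulli divergence from $t$ to $p$ equals $(t-p)^2/(2v(1-v))$ for some $v$ between them. The quantity $v(1-v)$ varies by a factor less than 2 on $[\rho,5\rho/4]$, whereas $(t-p_3)^2=9(t-p_2)^2$.

Subtracting $\lambda\ge0$ from $\ell_2$ shrinks this interval continuously to a point. Since $g/8>\Delta/2$, we can choose $\lambda>0$ so that the interval becomes $[m-\Delta/4,m+\Delta/4]$ for some $m\in[3\rho/4,5\rho/4]$. To its left $\ell_1$ is strictly largest, and to its right $\ell_3$ is. Give the fusion agent the belief
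$$q_0=(1,\,e^{-\lambda N},\,z).$$

*Step 4: The local beliefs.* Use the following four groups, rounding the first three sizes down.

| Fraction of agents | Belief | Decides 3 on |
|---|---|---|
| $x_1$ | $(1,0,1-\eta_1/4)$ | $E_1$ |
| $x_3$ | $(1-\eta_3/4,0,1)$ | $E_3^c$ |
| $y=m-x_1F_2(E_1)-x_3F_2(E_3^c)$ | $(0,0,1)$ | all signals |
| the remainder | $(1,0,0)$ | no signals |

By (7), $y\ge(3/4-9c_0)\rho>0$ and $x_1+x_3+y\le8c_0+5/8<1$. No local agent decides 2. Since $W_{q_0}\to W_{(1,0,z)}$ and $0<p_h<1$, the tuple is admissible for large $N$.

Let $T$ be the fraction of local decisions equal to 3. By (6), up to $O(1/N)$,
$$\mathbb E_1T\le m-\Delta/2,\qquad\mathbb E_2T=m,\qquad\mathbb E_3T\ge m+\Delta/2 .$$
Under each hypothesis, $\mathrm{Var}(NT)\le10N\Delta/\eta$. Bernstein's inequality gives
$$\mathbb P_h\big[|T-\mathbb E_hT|\ge\Delta/8\big]\le2\exp\Big(-\frac{N(\Delta/8)^2}{20\Delta/\eta+\Delta/12}\Big).$$
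The exponent here is $\gtrsim\Delta\eta=c_0a^{3/2}$.

Apart from the term involving $Y_0$, the normalized logarithm of the objective in (1) is $\ell_h(T)-\lambda\mathbf 1\{h=2\}+o(1)$, uniformly in $T$. When $|T-\mathbb E_hT|<\Delta/8$ and $N$ is large, the true hypothesis $h$ therefore leads by a margin $\nu>0$ that does not depend on $N$. An error then requires $f_j(Y_0)/f_h(Y_0)\ge e^{\nu N}$ for some $j$. By (A2) and Markov's inequality, this has probability $O(e^{-sN})$ for every $s$. Hence $\beta\gtrsim a^{3/2}$. ∎

## Appendix C: Proof of Lem. 3

For arbitrarily large $N$, there are admissible tuples whose conditional error probabilities are all at most $e^{-\gamma N}$. This forces $q_0$ to be positive. Let $L$ bound all likelihood ratios of the model. If $h$ is possible under $q_0$, then $q_0(h)\ge q_0(j)/L$ for all $j$. This proves (c) for large $N$.

Given a tilt $G$, define a law $\widetilde{\mathbb P}$ as follows. Independently for each local agent, draw $U_n$ uniformly, let $\psi_n$ be the resulting map, and draw $X_n$ from $G_{\psi_n}$. Draw $Y_0$ independently from $F_1$.

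Suppose $\mathrm{cost}_h(G)\le\gamma/4$. For uniform $U$ we have $\mathbb E[-\log(1+\delta U_h)]\le\delta$, so
$$\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P_h)\le N(\gamma/4+\delta)+\log L\le3\gamma N/8+\log L .$$
Data processing gives $\widetilde{\mathbb P}(E)\log(1/\mathbb P_h(E))\le\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P_h)+\log2$ for every event $E$. Thus, for large $N$ and uniformly in $G$,
$$\widetilde{\mathbb P}[\widehat H_0=h]\ge0.6. \tag{8}$$

The logarithm of the ratio of the objectives of $h$ and $j$ in (1) is a constant plus independent terms bounded by $\log L$. After division by $N$, it is within $\delta/2$ of its $\widetilde{\mathbb P}$-mean with probability tending to one, uniformly in $G$, by Chebyshev's inequality. Since $(1-\delta)w\le W_{q_0}\le(1+\delta)w$, that mean is within $3\delta+(\log L)/N$ of $S_h(t_G)-S_j(t_G)$. Together with (8), this proves (a).

Suppose (b) fails for $(i,j)$. Let $G_\psi$ have image $\psi P_j$, and let it agree with $P_i$ conditionally on each fiber of $\psi$. Then $\mathrm{cost}_i(G)\le\gamma/4$, so $\widetilde{\mathbb P}[\widehat H_0=i]\ge0.6$. The inputs of the fusion agent have the same law as under the tilt $G_\psi=P_j$, which has zero cost under $j$. So also $\widetilde{\mathbb P}[\widehat H_0=j]\ge0.6$, a contradiction. ∎

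## Appendix D: Proof of Thm. 2

### A. Arbitrary Beliefs

Let $s>0$ be small, $\delta=s^5$, and $\mathcal X=\{-,+,\star\}$. With coordinatewise products, define
$$P_2=\Big(\frac{1-s^2}2,\frac{1-s^2}2,s^2\Big),\qquad P_1\propto P_2\cdot\big(1,1,\tfrac12\big),\qquad P_3\propto P_2\cdot(1,1+s,1+2s).$$
We have $P_1(\star)\le0.6s^2$ and $P_2(\star),P_3(\star)\ge s^2$. Also, $P_2(-)-P_3(-)$ is of order $s$. Sending $X$ therefore gives $\beta^*\gtrsim s^2$, by (2) and (5). It suffices to prove $\beta=O(s^3)$ and then take $s$ to be a constant multiple of $\sqrt b$.

Suppose $\beta>\gamma=K's^3$, where $K'$ is a large constant, and apply Lem. 3. Implied constants below do not depend on $K'$.

Call $\psi$ *splitting* if $\psi(-)\ne\psi(+)$. The ratio $P_1/P_2$ is the same at $-$ and $+$, while $P_3/P_2$ is larger at $+$. So a splitting map has $\psi(+)=3\ne\psi(-)$. Let $v$ be the $\mu$-probability of splitting.

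Every map has $\mathrm{KL}(\psi P_3\|\psi P_2)=O(s^2)$. A nonsplitting map is a function of $\mathbf 1\{X=\star\}$, and $P_3(\star)-P_2(\star)=O(s^3)$, so its divergence is $O(s^4)$. Lem. 3(b) now gives
$$v\gtrsim K's. \tag{9}$$
In particular $v\ge s$, and by admissibility the decision 3 is possible under $q_0$.

*Case 1: $\psi_0(+)\ne3$ almost surely.* Then $\psi_0$ takes the value 3 only at $\star$, so
$$w(3|3)/w(3|1)=P_3(\star)/P_1(\star)\ge3/2 .$$
For the other possible decisions the corresponding ratio is at least $\min_xP_3(x)/P_1(x)\ge1-O(s)$. By Lem. 3(a) and (c),
$$4\delta\ge S_3(t_1)-S_1(t_1)\ge-\delta+t_1(3)\log(3/2)-O(s).$$
Since $t_1(3)\ge vP_1(+)\ge v/3$, we get $v=O(s)$. This contradicts (9) when $K'$ is large.

*Case 2: $\psi_0(+)=3$ with positive probability.* Passing from $+$ to $\star$ multiplies both $P_3/P_1$ and $P_3/P_2$ by at least
$$\frac{1+2s}{1+s}>\Big(\frac{1+\delta}{1-\delta}\Big)^2 .$$
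Hence $\psi_0(\star)=3$ for every $U$. It follows that $w(u|2)/w(u|1)=1-s^2/2$ for each possible $u\ne3$, and therefore $w(3|2)\ge w(3|1)$. So $S_2(t)-S_1(t)$ is an affine function of $t(3)$ alone, with slope at least $s^2/2$.

For splitting maps, obtain $G_\psi$ from $P_1$ by moving mass $s^2/v\le s$ from $-$ to $+$. For other maps, let $G_\psi=P_1$. Bounding relative entropy by $\chi^2$-divergence gives $\mathrm{cost}_1(G)=O(s^4/v)=O(s^3)$, which is at most $\gamma/4$ for large $K'$. Since $\mathrm{TV}(P_1,P_2)\le s^2/2$,
$$t_G(3)=t_1(3)+s^2\ge t_2(3)+s^2/2 .$$
Two applications of Lem. 3(a) give
$$4\delta\ge S_2(t_G)-S_1(t_G)\ge S_2(t_2)-S_1(t_2)+s^4/4\ge s^4/4-4\delta .$$
This is false for $s<1/32$, which proves (i).

### B. Identical Beliefs

Let $p>0$ be small, $\delta=p$, $\mathcal X=\{0,1,3\}$, and $P_2=(1-2p,p,p)$. For $h=1,3$, obtain $P_h$ from $P_2$ by halving the mass at $x=h$ and normalizing. Sending $X$ gives $\beta^*\gtrsim p$.

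Fix a common belief $q$. By symmetry assume $q(3)\le q(1)$. If $q(1)=0$, the decision is constant and $d_{23}(q)=0$. Otherwise let $V_h=q(h)(1+\delta U_h)P_h(0)$, with $U$ uniform. Then $\psi_0(0)$ is the index of the largest of $V_1,V_2,V_3$. Since $V_3/2<V_1$, the value $\psi_0(3)$ is the index of the larger of $V_1,V_2$. Denote the laws of these two decisions by $\rho$ and $\pi$, respectively.

The $V_h$ are independent, and $V_3$ is stochastically dominated by an independent copy $V_1'$ of $V_1$. By Jensen's inequality and by symmetry, respectively,
$$\rho(2)\ge\mathbb P[V_2>\max(V_1,V_1')]\ge\pi(2)^2,\qquad\rho(1)\ge\tfrac12\mathbb P[\max(V_1,V_1')>V_2]\ge\tfrac12\pi(1).$$
Also $\pi(3)=0$. Thus $\pi(u)^2\le2\rho(u)\le4w(u|2)$ for all $u$.

Since $w(u|3)=(w(u|2)-p\pi(u)/2)/(1-p/2)$, summing (2) over possible decisions gives
$$d\big(w(\cdot|2),w(\cdot|3)\big)\le p^2\sum_u\frac{(\pi(u)-w(u|2))^2}{w(u|2)}=O(p^2).$$
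Finally, $d(W_q(\cdot|h),w(\cdot|h))\le\delta^2$. Hence $D=O(p^2)$, and Lem. 1(a) gives $\beta_{\rm id}=O(p^2)$. Taking $p$ to be a constant multiple of $b$ proves (ii). ∎

## Appendix E: Proof of Lem. 4

Suppose that (i)–(iii) hold. Constants may depend on $M,\mathcal X,c,K$. For possible $u$, put
$$\varphi(u)=\frac1{\theta_k-\theta_j}\log\frac{w(u|k)}{w(u|j)},$$
and write $t(\varphi)$ for its mean under $t$. Let
$$\kappa=\sum_\psi\mu(\psi)\Big(\max_x\varphi(\psi(x))-\min_x\varphi(\psi(x))\Big).$$

Obtain $G_\psi$ from $P_j$ by moving mass $c'\sqrt\gamma$ from a minimizer of $\varphi\circ\psi$ to a maximizer. For a small constant $c'>0$, this tilt has $\mathrm{cost}_j(G)\le\gamma/4$. It increases $S_k-S_j$ by $(\theta_k-\theta_j)c'\sqrt\gamma\,\kappa$. By Lem. 3(a) and (iii), the increase is $O(\varepsilon^2)$. Thus
$$\kappa=O(\varepsilon/\sqrt\gamma)=O(\varepsilon^{3/4}).$$

By (ii) and admissibility, $j$ is possible under $q_0$. Lem. 3(c) and (iii) then give $t_j(\varphi)\ge-O(\varepsilon)$. Therefore
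$$t_m(\varphi)\ge t_j(\varphi)-\kappa\ge-O(\varepsilon^{3/4}).$$

Consider the concave function
$$L(\theta)=\sum_ut_m(u)\log\big(\theta A(u)+(1-\theta)B(u)\big).$$
Its chord over $[\theta_j,\theta_k]$ has slope $t_m(\varphi)$. By Lem. 3(a) with $h=m$ and Lem. 3(c) with $h=j$, we have $L(\theta_j)-L(\theta_m)\le5\delta$. So the chord over $[\theta_m,\theta_j]$ has slope at most $O(\varepsilon^2)$, and it exceeds the slope over $[\theta_j,\theta_k]$ by at most $O(\varepsilon^{3/4})$.

On the other hand, $B(j)=0$ gives $L''\le-t_m(j)$, and (ii) gives $t_m(j)\ge c^2\gamma$. The difference between the two slopes is therefore at least $c^2\gamma(\theta_k-\theta_m)/2\ge c^3\sqrt\varepsilon/2$. For small $\varepsilon$ this is a contradiction. ∎

## Appendix F: Proof of Thm. 4

### A. Above the Threshold

Let $\eta=1/(e\sqrt M)$. For $i\ne j$ we have $\int\min(f_i,f_j)\le e^{-C(F_i,F_j)}\le\eta$.

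Let $q$ minimize $\Phi(q)=\int\max_hq(h)f_h$ over probability vectors. By homogeneity, $\Phi(q+te_h)\ge(1+t)\Phi(q)$ for $t>0$, where $e_h$ is the $h$-th unit vector. Differentiating at $t=0$, using (A1) and dominated convergence, gives
$$W_q(h|h)\ge\Phi(q)\quad\text{for every }h.$$

We bound $\Phi(q)$ by the second-moment argument of Chung and Erdős [12]. The sets $E_h=\{(y,t):0<t<q(h)f_h(y)\}$ have measures $q(h)$, and their union has measure $\Phi(q)$. For $i\ne j$, the measure of $E_i\cap E_j$ is at most $(q(i)+q(j))\eta$. The Cauchy–Schwarz inequality applied to $\sum_h\mathbf 1_{E_h}$ yields
$$\Phi(q)\ge\frac1{1+2(M-1)\eta}\ge\frac{0.8}{\sqrt M},$$
where the last step uses $M\ge4$.

Order any pair so that $q(i)\le q(j)$. Wherever $i$ is decided, $f_j\le f_i$. Hence $W_q(i|j)\le\eta\le0.37/\sqrt M$, and
$$d_{ij}(q)\ge\frac{(\sqrt{0.8}-\sqrt{0.37})^2}{\sqrt M}\ge\frac{0.08}{\sqrt M}.$$
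Lem. 1(a) proves (i).

### B. Below the Threshold

For $M\le8$ the stated bound on $C_{\min}$ is negative, so Thm. 3 suffices. Let $M\ge9$, $n=\lfloor(M-1)/4\rfloor\ge M/8$, and $\alpha=n^{-1/2}$. Partition $[M-1]$ into groups $I_1,\dots,I_n$, each with at least four members.

*The model.* Let $X=(J,Z_1,\dots,Z_{M-1})$. Under $P_M$ the coordinates are independent, $J$ is uniform on $[n]$, and each $Z_h$ is Bernoulli$(\alpha)$. For $h<M$, let $P_h=P_M\,\omega_h/\nu_h$, where $\nu_h$ is the normalizing constant and
$$\omega_h=\begin{cases}2+h\varepsilon,&h\in I_J,\\ \zeta+(1-\zeta)Z_h,&h\notin I_J.\end{cases}$$
Take $\delta=\varepsilon^2$. We choose $\zeta\in(0,1)$ next.

*Chernoff information.* First set $\varepsilon=\zeta=0$. Then $\nu_h\ge\alpha$. For distinct $h,h'<M$, the $P_M$-mean of $\sqrt{\omega_h\omega_{h'}}$ is at most $2/n+\alpha^2$ within a group, and at most $2\sqrt2\,\alpha/n+\alpha^2$ across groups. Both are at most $3\alpha^2$, so $\sum_x\sqrt{P_h(x)P_{h'}(x)}\le3\alpha$. For the pair $(h,M)$, as $s\downarrow0$,
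$$\sum_xP_h(x)^sP_M(x)^{1-s}\to P_M(\omega_h>0)\le2\alpha .$$
Fix $s\in(0,1)$ for which these sums are at most $3\alpha$. By continuity, we can fix $\zeta>0$ so that all the sums above are at most $4\alpha$ for all small $\varepsilon$. Observing $U$ as well cannot decrease Chernoff information. Hence
$$C_{\min}\ge\tfrac12\log n-\log4\ge\tfrac12\log M-3 .$$

From now on constants may depend on $M$ and $\zeta$. Suppose $\beta>\gamma=\sqrt\varepsilon$, and take a tuple from Lem. 3.

*One group is nearly confused.* Choose $g$ to minimize $\max_{h\in I_g}q_0(h)/\nu_h$. If $J\ne g$, members of $I_g$ have $\omega_h\le1$ and members of $I_J$ have $\omega_h\ge2$. So $\psi_0$ never selects a member of $I_g$ when $J\ne g$. When $J=g$, no weight $\omega_h$ involves the bits $(Z_h)_{h\in I_g}$. In both cases $\psi_0$ does not depend on these bits.

Let $A$ and $B$ be the laws of $\psi_0(X)$ under $P_M(\cdot\mid J=g)$ and $P_M(\cdot\mid J\ne g)$. Then $B$ vanishes on $I_g$, and $w(\cdot|h)=\theta_hA+(1-\theta_h)B$ for $h\in I_g\cup\{M\}$. Here $\theta_M=1/n$, and for $h\in I_g$,
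$$\theta_h=\frac{2+h\varepsilon}{2+h\varepsilon+(n-1)(\zeta+(1-\zeta)\alpha)}\ge\frac2{n+1}>\frac1n .$$
On $I_g$ these numbers are bounded away from 1 and increase with $h$ in steps of order $\varepsilon$.

*Three of its members are reported.* Let $h,h'\in I_g$ be distinct. A map that takes neither value does not depend on $Z_h$ or $Z_{h'}$. For such a map, $\mathrm{KL}(\psi P_h\|\psi P_{h'})$ is at most the Bernoulli divergence from $\theta_h$ to $\theta_{h'}$, which is $O(\varepsilon^2)$. For other maps it is $O(1)$. By Lem. 3(b), at least one of $h,h'$ satisfies condition (ii) of Lem. 4, with a constant independent of $\varepsilon$.

Since $|I_g|\ge4$, three members $i<j<k$ satisfy that condition. All three are possible under $q_0$. By Lem. 3(c), their values of $\frac1N\log q_0$ differ by at most $\delta$.

*The contradiction.* Conditions (i) and (ii) of Lem. 4 now hold for $(M,j,k)$. For (iii), let
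$$L(\theta)=\sum_ut_j(u)\log\big(\theta A(u)+(1-\theta)B(u)\big).$$
By Lem. 3(a), $L(\theta_j)-L(\theta_i)\ge-5\delta$. So the chord over $[\theta_i,\theta_j]$ has slope at least $-O(\varepsilon)$. Since $|L''|=O(1)$ on $[\theta_i,\theta_k]$, the same is true of the chord over $[\theta_j,\theta_k]$. Hence $S_k(t_j)-S_j(t_j)\ge-O(\varepsilon^2)$, which is (iii).

This contradicts Lem. 4. Thus $\beta\le\sqrt\varepsilon$ for all small $\varepsilon$, which proves (ii). ∎
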